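# UNDECIDABILITY OF THE VARIATIONAL INEQUALITY PROPERTY

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks whether the variational inequality property, that is, solvability on every nonempty compact convex subset of the feasible set, can be verified when the data are semialgebraic. We prove that no algorithm does this in dimension six or higher. The first main result gives one single-valued mapping on $\mathbb{R}^6$, continuous except at the origin, for which the property is undecidable as the feasible set varies. The second gives one mapping on $\mathbb{R}^7$ with compact convex values which has the property and is coercive on a family of feasible sets. On this family it is undecidable whether the property survives a small perturbation along an interior direction of the barrier cone.

**Key words:** *variational inequality, variational inequality property, semialgebraic mapping, perturbation, undecidability*

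**Mathematics Subject Classification:** *47J20; 90C31; 03D35; 14P10.*

## 1 Introduction

Let $K\subset\mathbb{R}^n$ be a nonempty closed convex set and let $F:K\rightrightarrows\mathbb{R}^n$. The variational inequality VI$(F,K)$ asks for $x\in K$ and $\xi\in F(x)$ with

$$\langle \xi,y-x\rangle\ge 0,\quad\forall\,y\in K. \tag{1.1}$$

Its solution set is denoted by $\mathrm{Sol}(F,K)$. We refer to [5] for the general theory.

According to He [8], $F$ has the *variational inequality property* on $K$ if VI$(F,D)$ is solvable for every nonempty compact convex $D\subset K$. A mapping with nonempty compact convex values has the property if it is upper semicontinuous, or if it is upper hemicontinuous and quasimonotone [1, 8]. The property and a weak coercivity condition together give a solution on $K$ [8]. Li and He [13, Theorem 3.3] use hypotheses of this kind to study VI$(F-\varepsilon q,K)$, where $q$ is interior to the barrier cone of $K$.

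How can the property be checked outside these two classes? Suppose that the data are semialgebraic. The six coercivity conditions of [13], membership in either class, and solvability of (1.1) are then first-order statements about real numbers, so Tarski's algorithm [18] decides them. The variational inequality property is the only hypothesis in [13] to which this argument does not apply, because it quantifies over all compact convex sets.

For the Minty variational inequality this quantifier can be removed. John [10] proved that solvability on all compact convex subsets is equivalent to proper quasimonotonicity. By Carathéodory's theorem, that condition needs to be tested only on convex hulls of $n+1$ points, so it is decidable. Lassonde [12] showed that if all constant perturbations are allowed, the corresponding condition is monotonicity.

This paper shows that no such criterion exists for (1.1) when $n\ge6$. Theorem 3.4 proves undecidability for a fixed semialgebraic mapping on $\mathbb{R}^6$ with one discontinuity, the feasible set being the convex hull of the unit ball and finitely many rational points. Corollary 3.6 fixes the feasible set and varies the mapping instead. Theorem 3.8 treats the setting of [13, Theorem 3.3]: for a fixed set-valued mapping on $\mathbb{R}^7$ which has the property, it is undecidable whether a perturbation along a direction preserves it. To the best of our knowledge, these questions have not been studied before.

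The closest undecidability result that we know is that of Franek and Krčál [6]. It concerns zeros that persist under all continuous perturbations of a given size, when there are many more unknowns than equations. See also [17] for stability of polynomial vector fields. Our proof reduces from the word problem for groups. The use of unsolvable problems in group theory to force critical points goes back to Gromov and Nabutovsky; see [14]. The freedom to prescribe the critical points of the radial function of a convex body in $\mathbb{R}^3$ is studied in [4].

## 2 Preliminary Results

Let $\overline{\mathbb{B}}$ and $S$ be the closed unit ball and the unit sphere of $\mathbb{R}^6$, and let $e_1,\dots,e_6$ be the standard basis. For $x\ne0$ we write $r=\|x\|$ and $\theta=x/\|x\|$. The gradient on $S$ is $\nabla_S$, and $t_+:=\max\{t,0\}$. The relative interior of a convex set $D$ is $\mathrm{ri}\,D$, and

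$$N_D(x):=\{\xi:\langle\xi,y-x\rangle\le0,\ \forall\,y\in D\},\qquad \mathrm{barr}(D):=\{\xi:\sup_{y\in D}\langle\xi,y\rangle<+\infty\}.$$

The relation $\xi\in N_D(x)$ is preserved under limits of $\xi$ and $x$ and under Hausdorff limits of compact convex sets $D$. The strongest coercivity condition in [13] is the following.

(C2) For some $y_0\in K$, the set $\{x\in K:\sup_{\xi\in F(x)}\langle\xi,y_0-x\rangle\ge0\}$ is bounded.

**Definition 2.1.** A set is *semialgebraic* if it is given by a finite Boolean combination of polynomial inequalities with real algebraic coefficients. A mapping is semialgebraic if its graph is. Algorithms receive these objects through such descriptions.

**Proposition 2.2** ([7]). *If $D$ is nonempty, compact and convex and $F$ is single-valued and continuous on $D$, then $\mathrm{Sol}(F,D)\neq\emptyset$.*

**Proposition 2.3** ([2, 18]). *There are algorithms for the following tasks.*

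(i) *Decide a first-order sentence about the ordered field of real numbers.*

(ii) *Given a compact semialgebraic $Q\subset S$, find an open semialgebraic neighborhood of $Q$ in $S$ which retracts onto $Q$.*

For (ii), apply the effective triangulation theorem [2, Chapter 5] to the pair $(S,Q)$ and take the open star of $Q$ in the barycentric subdivision.

**Proposition 2.4** ([16, 19]; see also [9, Chapter 8]). *The following statements hold.*

(i) *An orientation-preserving local diffeomorphism of $\mathbb{R}^6$ fixing $x_0$ agrees near $x_0$ with a diffeomorphism of $\mathbb{R}^6$ which is the identity outside a prescribed neighborhood of $x_0$.*

(ii) *If two smooth embeddings of a circle into a smooth five-dimensional manifold without boundary are homotopic, then a compactly supported diffeomorphism of the manifold carries one to the other.*

A *marked complex* is a finite connected simplicial complex of dimension at most two, together with a cycle of three edges.

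**Proposition 2.5.** *No algorithm decides whether the cycle of a marked complex is null-homotopic.*

*Proof.* By [3, 15], there is a finitely presented group with undecidable word problem. Triangulate its presentation complex. Given a word, attach one boundary circle of an annulus along the corresponding edge loop, and triangulate the annulus so that its other boundary circle has three edges. The new complex deformation retracts onto the old one. Hence this cycle is null-homotopic exactly when the word is trivial. □

**Lemma 2.6.** *There is $\kappa\in(0,1)$ such that, whenever $\|v\|_{C^2(S)}<\kappa$, the set*
$$D_v:=\{t\theta:\theta\in S,\ 0\le t\le1+v(\theta)\}$$
*is a strictly convex body. Its normal cone at $(1+v(\theta))\theta$ is the ray spanned by $(1+v(\theta))\theta-\nabla_Sv(\theta)$.*

*Proof.* We have $D_v=\{\varphi\le1\}$, where $\varphi(x):=r^2/(1+v(\theta))^2$ and $\varphi(0):=0$. Off the origin, the Hessian of this $C^1$ function is homogeneous of degree zero and tends uniformly to $2I$ as $v\to0$ in $C^2(S)$. So $\varphi$ is strictly convex for small $v$. Finally, $\nabla\varphi=2r(1+v)^{-3}[(1+v)\theta-\nabla_Sv]$. □

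## 3 Undecidability of the Variational Inequality Property

### 3.1 A Mapping with One Discontinuity

Put $Jx:=(-x_2,x_1,-x_4,x_3,-x_6,x_5)$ and $s(\theta):=\theta_1^2+\theta_2^2$. Then

$$\|\nabla_Ss\|^2=4s(1-s),\qquad\langle\nabla_Ss(\theta),J\theta\rangle=0. \tag{3.1}$$

With $o:=(e_1+e_3)/\sqrt2$, define the following subsets of $S$:

$$T:=\{s\ge 3/4\},\qquad M:=\{1/8<s<7/8\},\qquad O:=\{\langle\theta,o\rangle\ge\cos(\pi/12)\}.$$

Since $\langle\theta,o\rangle\le(\sqrt s+\sqrt{1-s})/\sqrt2$, the cap $O$ lies in $\{1/4\le s\le3/4\}\subset M$ and meets $T$ only at $p:=(\sqrt3e_1+e_3)/2$. Let

$$a(\theta):=(\langle\theta,o\rangle-\cos(\pi/12))^2+\theta_4^2+\theta_5^2+\theta_6^2,\qquad A:=\{\theta\in S:a(\theta)=0\}.$$

Then $A$ is a circle, $p\in A\subset O$, and $0\le a\le4$ on $S$. Fix a rational $b\in(0,1)$ so small that

$$\beta(\theta):=b\,(s(\theta)-7/8)_+^3$$

satisfies $\|\beta\|_{C^2(S)}<\kappa$, and put $\rho:=1+\max\beta=1+b/512$. Finally, let

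$$g(x):=r^2(1+a(\theta)),\quad g(0):=0,\qquad C:=\{g\le1\},\qquad C':=\{g+r^2\le2\}.$$

The function $g$ is $C^1$ and positively homogeneous of degree two, and $r^2\le g\le5r^2$. Hence

$$\tfrac13\overline{\mathbb{B}}\subset C\subset C'\subset\overline{\mathbb{B}},\qquad C\cap S=C'\cap S=A.$$

We first modify $g$ so that it has a nonzero critical point on every proper nonzero subspace.

**Lemma 3.1.** *There is a semialgebraic $C^1$ function $h:\mathbb{R}^6\to\mathbb{R}$ such that*

(i) *$h=g$ near the origin and on $\{r\ge1/3\}$;*

(ii) *$0<h<1$ on $\{0<r\le1/3\}$, and $\nabla h(x)\ne0$ for $x\ne0$;*

(iii) *for every subspace $V$ with $1\le\dim V\le5$, there is $x\in V$ with $0<\|x\|<1/3$ and $\nabla h(x)\in V^\perp$.*

*Proof.* Fix such a subspace $V_0$ and unit vectors $x_0\in V_0$ and $u\in V_0^\perp$. The functions $g$ and
$$f(x):=g(x_0)+\langle u,x\rangle+\|x-x_0\|^2$$
have the same value and nonzero gradients at $x_0$. Each is therefore the first coordinate of a positively oriented chart at $x_0$. So $f=g\circ\Psi$ near $x_0$ for an orientation-preserving local diffeomorphism $\Psi$ fixing $x_0$. By Proposition 2.4(i), we may take $\Psi$ to be a diffeomorphism of $\mathbb{R}^6$ with compact support in $\{1/2<r<2\}$.

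Let $B_0$ be a closed ball of small radius $\sigma$ about $x_0$. For every $V$ near $V_0$ in its Grassmannian,

$$\min_{V\cap B_0}g\circ\Psi+\sigma^2/2<\min_{V\cap\partial B_0}g\circ\Psi, \tag{3.2}$$

because $V$ passes close to $x_0$ and $\langle u,\cdot\rangle$ is uniformly small on $V\cap B_0$.

The Grassmannians are compact, so finitely many such diffeomorphisms $\Psi_1,\dots,\Psi_m$, with their balls, serve for all $V$. Put $t_j:=5^{-j-1}$. The diffeomorphisms $x\mapsto t_j\Psi_j(x/t_j)$ are supported in disjoint annuli inside $\{0<r<1/3\}$. Let $\widetilde\Psi$ be their composition and let $\widetilde h:=g\circ\widetilde\Psi$. Then $\widetilde h$ satisfies (i) and (ii). By homogeneity, it also satisfies the rescaled inequalities (3.2).

Choose a rational $\delta>0$ such that the annuli lie in $\{\delta<r<1/3\}$, and put $\omega:=[(r^2-\delta^2)(1/9-r^2)]_+^2$. The function $(\widetilde h-g)/\omega$, extended by zero, is smooth. Approximate it in $C^1(\overline{\mathbb{B}})$ by a polynomial $R$ with rational coefficients, and put $h:=g+\omega R$. Then (i) holds. If the approximation is close enough, (ii) persists, and by (3.2) each $h|_V$ has a local minimum inside one of the finitely many rescaled balls. This gives (iii). □

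For $x\ne0$, define

$$\psi(x):=\frac{(2-g-r^2)_+}{(2-g-r^2)_++(g-1)_+},\qquad \chi(x):=(r-\rho)_++(g-1)_+(1-r)_+(1/8-s(\theta))_+.$$

The denominator vanishes exactly on $A$, where we set $\psi:=1$. Let

$$G(x):=\tfrac12\psi(x)\nabla h(x)+(1-\psi(x))x+\chi(x)Jx,\qquad G(0):=0.$$

The function $\psi$ is bounded and is continuous off $A$. On $A$ we have $\frac12\nabla h(x)=x$, since $a$ and $\nabla_Sa$ vanish there. Thus $G$ is continuous and semialgebraic, and

$$G=\tfrac12\nabla h\ \text{ on }C,\qquad G=x+\chi Jx\ \text{ off }C',\qquad G=x\ \text{ on }\{1\le r\le\rho\}. \tag{3.3}$$

Off $C$ we have $\langle G(x),x\rangle=\psi g+(1-\psi)r^2>0$. Together with Lemma 3.1(ii), this shows that $G$ vanishes only at the origin.

From now on, $F$ denotes the mapping

$$F(x):=-G(x)\ \text{ for }x\ne0,\qquad F(0):=e_1. \tag{3.4}$$

A point $x\in D\setminus\{0\}$ solves VI$(F,D)$ if and only if $G(x)\in N_D(x)$. Since $F$ has no zero, no interior point of $D$ is a solution. We call a nonempty compact convex set $D\subset\mathbb{R}^6$ *bad* if $\mathrm{Sol}(F,D)=\emptyset$. A singleton is never bad.

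**Lemma 3.2.** *Let $D\ne\{0\}$ be a nonempty compact convex set such that VI$(F,D)$ has no nonzero solution. Then $C\subset D$, and hence $D$ is bad.*

*Proof.* Proposition 2.2, applied to $-G$, shows that $0\in D$. Let $V:=\mathrm{span}\,D$.

*Step 1: $0\in\mathrm{ri}\,D$.* We use a classical argument for operators on cones [11]. If the claim fails, there is $u\in V\setminus\{0\}$ with $\langle u,y\rangle\ge0$ on $D$. By Proposition 2.2, there are $x_k\in D$ with $G(x_k)+u/k\in N_D(x_k)$. Every cluster point $x$ satisfies $G(x)\in N_D(x)$, so $x_k\to0$.

Put $t_k:=\|x_k\|+1/k$. Along a subsequence, $x_k/t_k\to\xi$ and $1/(kt_k)\to\tau$, with $\|\xi\|+\tau=1$. Near the origin $G=\frac12\nabla g$, which is homogeneous of degree one. Hence
$$\langle\tfrac12\nabla g(\xi)+\tau u,\,y\rangle\le0$$
for all $y\in D$, and so for all $y$ in the closed cone generated by $D$. Taking $y=\xi$ gives $g(\xi)+\tau\langle u,\xi\rangle\le0$. Thus $\xi=0$ and $\tau=1$. It follows that $\langle u,y\rangle=0$ on $D$, which contradicts $u\in V\setminus\{0\}$.

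*Step 2: $V\cap C\subset D$.* For $0<c\le1$, let $W_c$ be the component of $\{x\in V:h(x)<c\}$ containing $0$. By Step 1, $W_c\subset D$ for small $c$. Let $c$ now be the supremum of these values. Since $W_c=\bigcup_{c'<c}W_{c'}$, we have $\overline{W_c}\subset D\cap C$.

Let $x\in\overline{W_c}\setminus W_c$. Then $h(x)=c$ and $\nabla h(x)=2G(x)\notin N_D(x)$. Since $V^\perp\subset N_D(x)$, the projection $\nu$ of $\nabla h(x)$ onto $V$ is nonzero and does not belong to $N_D(x)$. By the implicit function theorem, $\overline{W_c}$ and $V\cap\{h\le c\}$ coincide near $x$. So every $d\in V$ with $\langle\nu,d\rangle<0$ is a feasible direction of $D$ at $x$. A nonzero element of $V\cap N_D(x)$ would therefore be a positive multiple of $\nu$, which is impossible. Hence $x\in\mathrm{ri}\,D$.

Consequently $\overline{W_c}$ has a compact neighborhood in $V$ which lies in $D$ and on whose boundary $h>c$. If $c<1$, this neighborhood contains $W_{c'}$ for some $c'>c$, contrary to the choice of $c$. So $c=1$. The set $V\cap\{h<1\}=V\cap\{g<1\}$ is star-shaped and thus equals $W_1$. Its closure is $V\cap C$.

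*Step 3: $V=\mathbb{R}^6$.* Otherwise Lemma 3.1(iii) gives a nonzero $x\in V\cap C\subset D$ with $G(x)\in V^\perp\subset N_D(x)$, a contradiction.

Therefore $C\subset D$. In particular, $0\in\mathrm{int}\,D$, so the origin is not a solution either. □

**Lemma 3.3.** *If $D$ is bad, there is a continuous mapping $H:A\times[0,1]\to D$ such that, for all $x\in A$,*
$$H(x,0)=x,\qquad\|H(x,t)\|>1\ \text{ for }t>0,\qquad\|H(x,1)\|>\rho.$$

*Proof.* By Lemma 3.2, $A\subset D$. For $x\in D$, let $\Pi x$ be the projection of $2x$ onto $D$. Then $\langle x,\Pi x-x\rangle\ge\|\Pi x-x\|^2$, so

$$\|x+t(\Pi x-x)\|^2\ge\|x\|^2+2t\|\Pi x-x\|^2,\quad\forall\,t\in[0,1]. \tag{3.5}$$

Moreover, $\Pi x=x$ if and only if $x\in N_D(x)$. Since $D$ is bad, (3.3) and compactness show that $\|\Pi x-x\|$ has a positive lower bound on $D\cap\{1\le r\le\rho\}$. By (3.5), there is $m$ with $\|\Pi^mx\|>\rho$ for all $x\in A$. Let $H(x,\cdot)$ run through the segments joining $x,\Pi x,\dots,\Pi^mx$, spending time $1/m$ on each. □

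### 3.2 The Unperturbed Problem

For a finite set $E\subset\mathbb{Q}^6$, put $K_E:=\mathrm{conv}(\overline{\mathbb{B}}\cup E)$.

**Theorem 3.4.** *Let $F:\mathbb{R}^6\to\mathbb{R}^6$ be the semialgebraic mapping (3.4), which is continuous except at the origin. No algorithm decides, given a finite set $E\subset\mathbb{Q}^6$, whether $F$ has the variational inequality property on $K_E$.*

*Proof.* Given a marked complex, we compute a set $E$ such that $K_E$ contains a bad set if and only if the marked cycle is null-homotopic. The theorem then follows from Proposition 2.5.

*Step 1: Placing the complex on $S$.* Let $\Delta_0\subset\mathbb{R}^2$ be a triangle with rational vertices and with $0$ in its interior, and let $\Delta:=\Delta_0\times[-1,1]^3$. Identify $\mathbb{R}^5$ with $o^\perp$ by an orthonormal basis with algebraic coordinates, so that $\mathbb{R}^2\times\{0\}$ becomes $o^\perp\cap\mathrm{span}\{e_1,e_2,e_3\}$. Rescale $\Delta$ radially onto the ball of radius $\sin(\pi/12)$, and then apply $y\mapsto y+\sqrt{1-\|y\|^2}\,o$. This gives a semialgebraic homeomorphism $\iota:\Delta\to O$ with $\iota(\partial\Delta_0\times\{0\})=A$.

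Send the three marked vertices to the vertices of $\Delta_0\times\{0\}$. Send the other vertices to rational points of $\Delta$, chosen so that any six or fewer of all the points are affinely independent. Two simplices have at most six vertices together, so the piecewise linear extension embeds the complex in $\Delta$. Applying $\iota$, we obtain a semialgebraic copy $P\subset O$ of the complex in which the marked cycle is $A$. Note that $P\cap T=\{p\}$.

Put $Q:=P\cup T$. By Proposition 2.3(ii), compute an open neighborhood $U$ of $Q$ in $S$ which retracts onto $Q$.

*Step 2: Choosing $E$.* We require the following.

(K1) $(1+\beta(\theta))\theta\in\mathrm{int}\,K_E$ for all $\theta\in Q$.

(K2) If $x\in K_E$ and $\|x\|>1$, then $x/\|x\|\in U$.

(K3) $K_E\subset\rho D_\beta$.

To see that such a set exists, let $\widehat Q:=\{(1+\beta(\theta))\theta:\theta\in Q\}\subset D_\beta$. Cover $\widehat Q$ by the interiors of finitely many rational cubes of diameter less than $\delta$, each meeting $\widehat Q$. Let $E$ be the set of their vertices. Then (K1) holds. If $\delta\le\rho-1$, then (K3) holds, because $\overline{\mathbb{B}}\subset D_\beta$.

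Let $\theta\in S\setminus U$. Then $\beta$ vanishes near $\theta$, so $\theta$ is a boundary point of $D_\beta$ with outer normal $\theta$. Strict convexity gives $\langle\theta,y\rangle<1$ for all $y\in\widehat Q$. By compactness, if $\delta$ is small, the same inequality holds for all $\theta\in S\setminus U$ and $y\in E$. Thus $\langle\theta,\cdot\rangle\le1$ on $K_E$ for every $\theta\in S\setminus U$, which proves (K2).

Conditions (K1)–(K3) are decidable by Proposition 2.3(i). Hence a suitable $E$ can be computed by enumerating the finite subsets of $\mathbb{Q}^6$.

*Step 3: If $K_E$ contains a bad set, then $A$ is null-homotopic in $P$.* Take $H$ from Lemma 3.3. By (K2), $H/\|H\|$ is a homotopy in $U$ starting at the inclusion of $A$. By (K3), it ends in $\{\beta>0\}\subset T$. Compose it with the retraction $U\to Q$, and then with the continuous mapping $Q\to P$ which fixes $P$ and sends $T$ to $p$. The result contracts $A$ to $p$ within $P$.

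*Step 4: If $A$ is null-homotopic in $P$, then $\mathrm{int}\,K_E$ contains a bad set.* By (K1), the open set
$$\Omega:=\{\theta\in S:(1+\beta(\theta))\theta\in\mathrm{int}\,K_E\}$$
contains $Q$. In the five-dimensional manifold $\Omega\cap M\supset P$, the circle $A$ is null-homotopic. It is therefore homotopic to a small circle near $p$ contained in $\{s>3/4\}$. By Proposition 2.4(ii), there is a diffeomorphism $\Phi$ of $S$, compactly supported in $\Omega\cap M$, with $\Phi(A)\subset\{s>3/4\}$.

Put $w:=s\circ\Phi-3/4$. Since $\Phi$ preserves $\Omega$ and $M$,

$$w>0\ \text{ on }A,\qquad\{w\ge0\}=\Phi^{-1}(T)\subset\Omega,\qquad\nabla_Sw\ne0\ \text{ on }M. \tag{3.6}$$

Let $v:=\beta+\eta w$. For small $\eta>0$, Lemma 2.6 applies to $v$, and $1+v<\rho$ on $M$. We claim that, after decreasing $\eta$,

$$C'\subset\mathrm{int}\,D_v,\qquad D_v\subset\mathrm{int}\,K_E. \tag{3.7}$$

The radial function of $C'$ is $(1+a/2)^{-1/2}$. Where $w>0$, it is at most $1<1+v$. On the compact set $\{w\le0\}$, which misses $A$, its maximum is less than $1$. This gives the first inclusion. For the second, $(1+v(\theta))\theta\in\mathrm{int}\,K_E$ on the compact set $\{w\ge0\}\subset\Omega$ when $\eta$ is small. Where $w<0$, this point lies strictly between $0\in\mathrm{int}\,K_E$ and $(1+\beta(\theta))\theta\in K_E$. So (3.7) holds.

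Suppose that $x$ solves VI$(F,D_v)$. Then $x=(1+v(\theta))\theta$ is a boundary point, and $x\notin C'$. By (3.3) and Lemma 2.6,

$$\nabla_Sv(\theta)=-(1+v(\theta))\chi(x)J\theta. \tag{3.8}$$

If $\theta\in M$, then $\chi(x)=0$, whereas $\nabla_Sv=\eta\nabla_Sw\ne0$. This contradicts (3.8).

If $\theta\notin M$, then $v=b(s-7/8)_+^3+\eta(s-3/4)$ near $\theta$, so $\nabla_Sv$ is a positive multiple of $\nabla_Ss$. By (3.1), the two sides of (3.8) are orthogonal, and so both vanish. Thus $s(\theta)\in\{0,1\}$ and $\chi(x)=0$. But $s(\theta)=1$ gives $r=\rho+\eta/4>\rho$, while $s(\theta)=0$ gives $r=1-3\eta/4<1$ and $g(x)>1$. In both cases $\chi(x)>0$, a contradiction. Hence $D_v$ is bad. □

**Corollary 3.5.** *Whenever $F$ fails to have the variational inequality property on $K_E$, some polytope in $K_E$ is bad. The least number of vertices of such a polytope is not bounded by any computable function of $E$.*

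*Proof.* Let $D\subset K_E$ be bad, and let polytopes $D_k\subset D$ converge to $D$. By Lemma 3.2, they eventually contain a fixed ball about the origin, so their solutions stay away from the origin. A cluster point of such solutions would solve VI$(F,D)$. Hence $D_k$ is bad for large $k$.

For given $E$ and $m$, the existence of a bad polytope in $K_E$ with at most $m$ vertices is a first-order statement. A computable bound would therefore contradict Theorem 3.4. □

**Corollary 3.6.** *Let $n\ge6$, and fix a closed convex set $K\subset\mathbb{R}^n$ with nonempty interior. The variational inequality property on $K$ is undecidable for single-valued semialgebraic mappings $\mathbb{R}^n\to\mathbb{R}^n$ which satisfy (C2) and are continuous except at one point.*

*Proof.* After a rational translation and dilation, $K$ contains the closed ball of radius $2$ about the origin. Let $E$ be computed as in Theorem 3.4, so that $\|x\|\le\rho^2<2$ on $K_E$. For $z=(x,y)\in\mathbb{R}^6\times\mathbb{R}^{n-6}$ with $z\ne0$, put

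$$F_E(z):=(2-\|z\|)_+\,\mathrm{dist}(x,\mathbb{R}^6\setminus K_E)\,(-G(x),0)+(\|z\|-2)_+\,z,$$

and let $F_E(0):=(e_1,0)$. This mapping is continuous off the origin and satisfies (C2) with $y_0=0$.

If the marked cycle is null-homotopic, Step 4 gives a bad set $D_v\subset\mathrm{int}\,K_E$, and then $\mathrm{Sol}(F_E,D_v\times\{0\})=\emptyset$.

Conversely, let $D\subset K$ be nonempty, compact and convex, with $\mathrm{Sol}(F_E,D)=\emptyset$. Then $0\in D$ by Proposition 2.2, $D\ne\{0\}$, and $D$ contains no zero of $F_E$. By connectedness, every $z=(x,y)\in D$ satisfies $\|z\|<2$ and $x\in\mathrm{int}\,K_E$. Also $x\ne0$ unless $z=0$. So the projection $D_0\subset K_E$ of $D$ to $\mathbb{R}^6$ differs from $\{0\}$. A nonzero solution of VI$(F,D_0)$ would lift to a solution of VI$(F_E,D)$. Hence $D_0$ is bad by Lemma 3.2, and the cycle is null-homotopic by Step 3. □

**Remark 3.7.** Put $\overline F(x):=\{-G(x)/\|G(x)\|\}$ for $x\ne0$, and $\overline F(0):=S$. This mapping is upper semicontinuous with nonempty compact values, and by Lemma 3.2 it has the same bad sets as $F$. Thus, among upper semicontinuous mappings, a single nonconvex value is enough to make the property undecidable.

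For $n=1$ the property is decidable, since compact convex sets are intervals. We do not know whether it is decidable for $2\le n\le5$.

### 3.3 Perturbation Along a Direction

The proof of [13, Theorem 3.3] applies the variational inequality property to the perturbed mapping, although the statement assumes it only for the unperturbed one. The distinction matters. The sign function on $[-1,+\infty)$, with value $0$ at $0$, has the property and satisfies (C2), and $-1$ is interior to the barrier cone. Yet VI$(\mathrm{sgn}+\varepsilon,[-1,+\infty))$ has no solution for $\varepsilon\in(0,1)$. We now show that preservation of the property cannot be tested.

For $(x,t)\in\mathbb{R}^6\times\mathbb{R}$, define

$$\widehat F(x,t):=\begin{cases}\{-G(x)/\|G(x)\|\}\times[-1,0],& t<1,\ x\ne0,\\ \{(0,0)\},& t<1,\ x=0,\\ \{0\}\times[-1,0],& t=1,\\ \{(0,1)\},& t>1.\end{cases}$$

This mapping is semialgebraic with nonempty compact convex values. Put $\widehat K_E:=K_E\times[0,+\infty)$ and $q:=(0,-1)$. Then $q\in\mathrm{int}(\mathrm{barr}(\widehat K_E))=\mathbb{R}^6\times(-\infty,0)$.

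**Theorem 3.8.** *For every finite $E\subset\mathbb{Q}^6$, the mapping $\widehat F$ has the variational inequality property and satisfies (C2) on $\widehat K_E$. The mapping $\widehat F-\varepsilon q$ has the property on $\widehat K_E$ either for all $\varepsilon\in(0,1)$ or for none, and no algorithm decides from $E$ which case occurs.*

*Proof.* Condition (C2) holds with $y_0=0$, since the set appearing in it lies in $K_E\times[0,1]$.

Let $D\subset\widehat K_E$ be nonempty, compact and convex, and let $\varepsilon\in[0,1)$. If $D$ meets $\{t=1\}$, it contains a point where $0\in\widehat F-\varepsilon q$. If $D\subset\{t>1\}$, the mapping is constant on $D$. Both cases are solvable, so we need only consider $D\subset\{t<1\}$.

Take $\varepsilon=0$. If $D$ meets $\{x=0\}$, it contains a zero of $\widehat F$. Otherwise $\widehat F$ has a continuous selection on $D$, and Proposition 2.2 applies. So $\widehat F$ has the property.

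Now let $\varepsilon\in(0,1)$. By Theorem 3.4, it suffices to show that $\widehat F-\varepsilon q$ has the property on $\widehat K_E$ if and only if $K_E$ contains no bad set.

Suppose that $K_E$ contains no bad set, and let $D_0$ be the projection of $D$ to $\mathbb{R}^6$. If $D_0=\{0\}$, the mapping is constant on $D$. Otherwise Lemma 3.2 gives $x\in D_0\setminus\{0\}$ with $G(x)\in N_{D_0}(x)$. Every point $(x,t)\in D$ is then a solution, with
$$\xi=(-G(x)/\|G(x)\|,\,0)\in\widehat F(x,t)-\varepsilon q.$$

Conversely, let $D_0\subset K_E$ be bad. Choose $L>\max_{x\in D_0}\|x\|$, and for $0<\eta<\min\{1,1/(2L)\}$ put
$$D^\eta:=\{(x,\eta(x_1+L)):x\in D_0\}\subset K_E\times[0,1).$$
The point of $D^\eta$ with $x=0$ is not a solution. Indeed, it would require $\varepsilon\eta y_1\ge0$ for all $y\in D_0$, whereas $0\in\mathrm{int}\,D_0$. A solution with $x\ne0$ satisfies
$$G(x)/\|G(x)\|-\tau\eta e_1\in N_{D_0}(x)$$
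for some $\tau\in[\varepsilon-1,\varepsilon]$. This vector is nonzero, so $x\in\partial D_0$. If such solutions existed for a sequence $\eta\to0$, a cluster point $\bar x\in\partial D_0$ would satisfy $\bar x\ne0$ and $G(\bar x)\in N_{D_0}(\bar x)$. This is impossible because $D_0$ is bad. Hence $\mathrm{Sol}(\widehat F-\varepsilon q,D^\eta)=\emptyset$ for small $\eta$. □

## References

[1] D. Aussel and N. Hadjisavvas, On quasimonotone variational inequalities, *Journal of Optimization Theory and Applications* 121 (2004) 445–450.

[2] S. Basu, R. Pollack and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer-Verlag, Berlin, 2006.

[3] W.W. Boone, The word problem, *Annals of Mathematics* 70 (1959) 207–265.

[4] G. Domokos, Z. Lángi and T. Szabó, A topological classification of convex bodies, *Geometriae Dedicata* 182 (2016) 95–116.

[5] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer-Verlag, New York, 2003.

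[6] P. Franek and M. Krčál, Robust satisfiability of systems of equations, *Journal of the ACM* 62 (2015), Article 26.

[7] P. Hartman and G. Stampacchia, On some non-linear elliptic differential-functional equations, *Acta Mathematica* 115 (1966) 271–310.

[8] Y.R. He, The Tikhonov regularization method for set-valued variational inequalities, *Abstract and Applied Analysis* 2012 (2012), Article ID 172061.

[9] M.W. Hirsch, *Differential Topology*, Springer-Verlag, New York, 1976.

[10] R. John, A note on Minty variational inequalities and generalized monotonicity, in *Generalized Convexity and Generalized Monotonicity*, Lecture Notes in Economics and Mathematical Systems 502, Springer-Verlag, Berlin, 2001, pp. 240–246.

[11] M.A. Krasnosel'skii, *Positive Solutions of Operator Equations*, Noordhoff, Groningen, 1964.

[12] M. Lassonde, Convex KKM maps, monotone operators and Minty variational inequalities, arXiv:1503.06363, 2015.

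[13] F. Li and Y.R. He, Solvability of a perturbed variational inequality, *Pacific Journal of Optimization* 10 (2014) 105–111.

[14] A. Nabutovsky, Non-recursive functions, knots "with thick ropes", and self-clenching "thick" hyperspheres, *Communications on Pure and Applied Mathematics* 48 (1995) 381–428.

[15] P.S. Novikov, On the algorithmic unsolvability of the word problem in group theory, *Trudy Matematicheskogo Instituta imeni V.A. Steklova* 44 (1955).

[16] R.S. Palais, Extending diffeomorphisms, *Proceedings of the American Mathematical Society* 11 (1960) 274–277.

[17] I.O. Shevchenko, J. Liu and X. Liu, Global asymptotic stability of homogeneous polynomial vector fields is undecidable, arXiv:2610.12434, 2026.

[18] A. Tarski, *A Decision Method for Elementary Algebra and Geometry*, 2nd ed., University of California Press, Berkeley, 1951.

[19] H. Whitney, Differentiable manifolds, *Annals of Mathematics* 37 (1936) 645–680.
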